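\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\erf}{\operatorname{erf}}

\title{A Short Proof of the Boundary Limit of Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Laplacians built from random samples are a basic tool of manifold
learning. Zhou and Belkin found that at a boundary point they approximate a
normal derivative, and stated exponential deviation bounds for the
unnormalized, random walk and symmetric Laplacians with any density
normalization $\alpha$. We give a short proof of such bounds from a change of
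variables, dominated convergence and Bernstein's inequality. It treats all the
Laplacians together and needs only a $C^1$ manifold, a $C^1$ function and a
continuous density. The proof also shows that part of the original statement
needs correction: the constants change when $\alpha\ne0$, and the symmetric
Laplacian has an additional term of order zero. In every case we prove the
original tail bound around the correct value.
\end{abstract}

\section{Introduction}

Many methods for clustering and dimensionality reduction work with the
Laplacian of a weighted graph on the data \cite{BN03,vL07}. If the data are
sampled from a manifold and the kernel bandwidth $t$ tends to zero slowly
enough, this operator, divided by $t$, converges at interior points to a
weighted Laplace--Beltrami operator \cite{CL06,HAL07}.

At a boundary point all the neighbors lie on one side, and the first order
term no longer cancels. This term appears in an expansion of Coifman and Lafon
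\cite[Lemma 9]{CL06}. The main theorem of Zhou and Belkin
\cite[Section 3]{ZB11} is a finite sample statement about it: divided by
$\sqrt t$, each of three families of graph Laplacians concentrates around a
normal derivative.

Later work has extended the geometry. Belkin, Que, Wang and Zhou
\cite{BQWZ12} treat intersections and edges, and Pal and Tewodrose \cite{PT25}
treat corners and cusps. Both prove their results for the unnormalized
Laplacian without density normalization. Vaughn, Berry and Antil \cite{VBA19}
expand kernel integrals uniformly up to the boundary. These arguments share a
plan with \cite{ZB11}. They restrict the integral to a small ball, pass to
geodesic, semigeodesic or projection coordinates, estimate the distortion of
distance and volume, and multiply Taylor expansions.

In this paper we show that the boundary theorem needs no special coordinates,
no curvature estimates and no such expansions. All the Laplacians are built
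from a single averaging operator $T$ by arithmetic operations and powers, so
it is enough to know two things about $T$. First, after magnification by
$1/\sqrt t$ it converges to Gaussian averaging on a half space, by dominated
convergence. Second, its empirical version is uniformly close to its mean, by
Bernstein's inequality. The rest is substitution. In particular, we never
estimate a sum of dependent random variables.

The theorem of \cite{ZB11} cannot be proved exactly as printed. Its limits are
correct for the unnormalized and random walk Laplacians with $\alpha=0$, and
we recover them. For $\alpha\ne0$ their constants are incorrect, and the
formula for the symmetric Laplacian fails already at $\alpha=0$. We prove the
stated tail bound for all three Laplacians and all $\alpha$ with the corrected
values, and we show that the corrections are necessary.

The tools are classical. Rescaling a kernel integral and passing to the limit
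is the usual way to show that a kernel density estimator is asymptotically
unbiased \cite{Pa62}, and blow-ups of the domain are used in \cite{PT25}. The
error function profile of the degree near the boundary appears in
\cite[Section 5.2]{ZB11} and \cite{BS17}. Replacing empirical degrees by their
means through Bernstein's inequality follows \cite{HAL07}. Making such bounds
uniform with a net is standard, and uniform bounds for the empirical kernel
operator are used for diffusion maps in \cite{WR20}. Our contribution is the
reduction to these tools, together with the corrected limits.

\subsection{Problem Setting}

Let $\Om\subset\R^N$ be a compact embedded submanifold of dimension $d\ge1$
with boundary $\partial\Omega$ and inward unit normal $\mathbf n$. Let
$X_1,\dots,X_n$ be i.i.d.\ with density $p$ on $\Om$, where
$0<a\le p\le b<\infty$. The weight matrix $W$ has entries
$\frac1nK_t(X_i,X_j)$, where
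\[
K_t(y,z)=t^{-d/2}e^{-|y-z|^2/t}
\]
and $|\cdot|$ is the Euclidean norm. Let $D$ be the diagonal matrix of row
sums of $W$. For $\alpha\in\R$, let $W_\alpha=D^{-\alpha}WD^{-\alpha}$, with
row sums $D_\alpha$. The unnormalized, random walk and symmetric Laplacians
are
\[
L^u_{\alpha,t,n}=D_\alpha-W_\alpha,\qquad
L^r_{\alpha,t,n}=I-D_\alpha^{-1}W_\alpha,\qquad
L^s_{\alpha,t,n}=I-D_\alpha^{-1/2}W_\alpha D_\alpha^{-1/2}.
\]

Write $\R^d_+=\{u\in\R^d:u_1\ge0\}$, $C_3=\int_{\R^d_+}e^{-|u|^2}du$ and
$C_4=\int_{\R^d_+}e^{-|u|^2}u_1\,du$. For smooth $\Om$ and $p$,
$f\in C^3(\Om)$ with $|f|\le M$, $x\in\partial\Omega$ and sufficiently small
$t$, the theorem of \cite{ZB11} asserts that
\begin{equation}\label{eq:ZB}
P\Big(\Big|\frac1{\sqrt t}L^\bullet_{\alpha,t,n}f(x)-\ell^\bullet\Big|
\ge\epsilon\Big)\le2\exp\Big(-\frac{nt^{d+1}\epsilon^2}{C_0}\Big),
\qquad\bullet\in\{u,r,s\}.
\end{equation}
Here $C_0$ depends only on $M,a,b,\alpha$, and, with all functions evaluated
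at $x$,
\begin{equation}\label{eq:ZBlimits}
\ell^u=-\frac{C_4}{C_3^{2\alpha}}\,p^{1-2\alpha}\dn f,\qquad
\ell^r=-\frac{C_4}{C_3}\,\dn f,\qquad
\ell^s=-\frac{C_4}{C_3}\,p^{1/2-\alpha}\dn\Big(\frac f{p^{1/2-\alpha}}\Big).
\end{equation}
How small $t$ must be necessarily depends on $\epsilon$ (Example 3 below).

Section~\ref{sec:prelim} rewrites the Laplacians and recalls two standard
facts. Section~\ref{sec:main} contains Theorem~\ref{thm:main} and its complete
proof. Section~\ref{sec:examples} compares the result with
\eqref{eq:ZBlimits}, and Section~\ref{sec:discussion} discusses rates and
boundary conditions.

\section{Technical Preliminaries}\label{sec:prelim}

For a continuous function $g$ on $\Om$ and any $y\in\Om$, put
\[
T_{t,n}g(y)=\frac1n\sum_{j=1}^nK_t(y,X_j)g(X_j),\qquad
T_tg(y)=\int_{\Om}K_t(y,z)g(z)p(z)\,dz .
\]
Let $T$ be either operator. Then $T1$ is the degree function. Define
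\begin{equation}\label{eq:ws}
w=(T1)^{-\alpha},\qquad s=(w/Tw)^{1/2},
\end{equation}
\begin{equation}\label{eq:L}
L^uf=w\,\big(f\,Tw-T(wf)\big),\qquad
L^rf=f-\frac{T(wf)}{Tw},\qquad
L^sf=f-s\,T(sf).
\end{equation}
For $T=T_{t,n}$ we have $W_\alpha g=w\,T(wg)$, and $D_\alpha$ is
multiplication by $w\,Tw$. So \eqref{eq:L} gives the operators
$L^\bullet_{\alpha,t,n}$, extended to all points of $\Om$ as in \cite{ZB11}.
For $T=T_t$ it gives deterministic operators, denoted $L^\bullet_{\alpha,t}$.

From geometry we need only the definition of a $C^1$ submanifold with
boundary. Every $y\in\Om$ has a relatively open neighborhood with a $C^1$
parametrization $\psi:U\to\Om$, $\psi(0)=y$. Here $U=\{|u|<r\}$ is a ball in
$\R^d$, or a half ball in $\R^d_+$ if $y\in\partial\Omega$. After a linear
change of variable, $D\psi(0)$ is an isometry, and $D\psi(0)e_1=\mathbf n$ in
the boundary case. The volume density $J=\det(D\psi^\top D\psi)^{1/2}$ is then
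continuous with $J(0)=1$. Shrink $r$ so that $\|D\psi-D\psi(0)\|\le\frac12$
and $\frac12\le J\le2$ on $U$. Integrating along segments gives
\begin{equation}\label{eq:chart}
\tfrac12|u-v|\le|\psi(u)-\psi(v)|\le2|u-v|\qquad(u,v\in U).
\end{equation}

From probability we need one inequality; see \cite[Section 2.8]{BLM13}.

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
If $Y_1,\dots,Y_n$ are i.i.d.\ with $|Y_j|\le B$ and $\E Y_j^2\le V$, then for
all $\delta>0$
\[
P\Big(\Big|\frac1n\sum_{j=1}^nY_j-\E Y_1\Big|>\delta\Big)
\le2\exp\Big(-\frac{n\delta^2}{2V+4B\delta/3}\Big).
\]
\end{lemma}

\section{Analysis of Graph Laplacians at the Boundary}\label{sec:main}

The limits involve weighted forms of $C_3$ and $C_4$. For a bounded continuous
$G$ on $[0,\infty)$, let
\[
C_3[G]=\int_{\R^d_+}e^{-|u|^2}G(u_1)\,du,\qquad
C_4[G]=\int_{\R^d_+}e^{-|u|^2}u_1G(u_1)\,du,
\]
so that $C_3[1]=C_3$ and $C_4[1]=C_4$. The weights come from applying
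\eqref{eq:ws} to the half line operator
$SG(z)=\frac2{\sqrt\pi}\int_0^\infty e^{-(z-\zeta)^2}G(\zeta)\,d\zeta$:
\[
\rho=(S1)^{-\alpha}=(1+\erf)^{-\alpha},\qquad\sigma=(\rho/S\rho)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $\Om$ and $f$ be of class $C^1$, let $p$ be continuous with
$0<a\le p\le b$, and let $\alpha\in\R$ and $x\in\partial\Omega$. There is a
function $\epsilon_0(t)$, tending to $0$ as $t\to0$, such that for all
sufficiently small $t$, all $n\ge1$ and all
$\epsilon\in[\epsilon_0(t),1/\sqrt t\,]$,
\begin{align}
P\Big(\Big|\frac1{\sqrt t}L^u_{\alpha,t,n}f(x)
+\frac{C_4[\rho]}{C_3^{2\alpha}}\,p(x)^{1-2\alpha}\dn f(x)\Big|\ge\epsilon\Big)
&\le2e^{-nt^{d+1}\epsilon^2},\label{eq:u}\\
P\Big(\Big|\frac1{\sqrt t}L^r_{\alpha,t,n}f(x)
+\frac{C_4[\rho]}{C_3[\rho]}\,\dn f(x)\Big|\ge\epsilon\Big)
&\le2e^{-nt^{d+1}\epsilon^2},\label{eq:r}\\
P\Big(\Big|\frac1{\sqrt t}L^s_{\alpha,t,n}f(x)-\frac{\kappa_t}{\sqrt t}f(x)
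+\frac{\sigma(0)C_4[\sigma]}{C_3}\,\dn f(x)\Big|\ge\epsilon\Big)
&\le2e^{-nt^{d+1}\epsilon^2}.\label{eq:s}
\end{align}
Here $\kappa_t=L^s_{\alpha,t}1(x)$ is deterministic and independent of $f$,
and $\kappa_t\to\kappa:=1-\sigma(0)C_3[\sigma]/C_3$. In particular, for each
fixed $\epsilon>0$ the three bounds hold for all $n$ once $t$ is small enough.
\end{theorem}

The right sides are those of \eqref{eq:ZB} with $C_0=1$. If $\alpha=0$, then
$\rho=1$, and \eqref{eq:u} and \eqref{eq:r} have exactly the limits $\ell^u$
and $\ell^r$.

\begin{proof}
Write $h=\sqrt t$, always assumed small. The letters $c,C$ denote positive
constants that depend only on $\Om,p,f,\alpha,x$. The functions $w,s$ are
those of $T=T_t$. Steps 1 to 3 find the deterministic limits, and Steps 4 and
5 bound the sampling error.

\medskip\noindent\emph{Step 1: Rescaling.}
Take a chart $\psi:U\to\Om$ as in Section~\ref{sec:prelim}. The set
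$\psi(\frac12U)$ has positive distance from $\Om\setminus\psi(U)$. Hence,
uniformly for $hu\in\frac12U$, the substitution $z=\psi(hv)$ gives
\begin{equation}\label{eq:rescale}
T_tg(\psi(hu))=\int_{U/h}k_h(u,v)\,g(\psi(hv))\,dv
+O\big(e^{-c/t}\|g\|_\infty\big),
\end{equation}
where $k_h(u,v)=e^{-|\psi(hu)-\psi(hv)|^2/h^2}\,p(\psi(hv))\,J(hv)$. By
\eqref{eq:chart},
\begin{equation}\label{eq:gauss}
\tfrac a2\,e^{-4|u-v|^2}\le k_h(u,v)\le2b\,e^{-|u-v|^2/4}.
\end{equation}
The domain $U/h$ contains $u+\{v\in\R^d_+:|v|<1\}$. So taking $g=1$ shows that
$c\le T_t1\le C$ on $\psi(\frac12U)$. Finitely many such sets cover $\Om$.
Since $T_t$ preserves inequalities, it follows that
\begin{equation}\label{eq:bounds}
T_t1,\ w,\ T_tw\ \text{ and }\ s\quad\text{take values in $[c,C]$ on all of }\Om.
\end{equation}

\medskip\noindent\emph{Step 2: Passing to the limit.}
From now on $\psi$ is the chart at $x$. For functions $g$ depending on $t$,
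write $g\leadsto G$ if $g(\psi(hu))\to G(u)$ as $t\to0$ for every
$u\in\R^d_+$. This relation respects products and powers of positive limits.
We claim that if $g\leadsto G$ and $|g(y)|\le C(1+|y-x|/h)$ on $\Om$, then
\begin{equation}\label{eq:rule}
T_tg\ \leadsto\ p(x)\int_{\R^d_+}e^{-|u-v|^2}G(v)\,dv .
\end{equation}
Indeed, $(\psi(hu)-\psi(hv))/h\to D\psi(0)(u-v)$, so
$k_h(u,v)\to p(x)e^{-|u-v|^2}$. The integrand in \eqref{eq:rescale} is
dominated by $C(1+|v|)e^{-|u-v|^2/4}$, the sets $U/h$ increase to $\R^d_+$,
and the remainder is $O(e^{-c/t}/h)$. Dominated convergence proves
\eqref{eq:rule}.

\medskip\noindent\emph{Step 3: Substitution.}
Put $m=C_3p(x)$. If $G$ depends only on the first coordinate, the right side
of \eqref{eq:rule} is $m\,SG(u_1)$. Using \eqref{eq:bounds}, we obtain in turn
\[
T_t1\leadsto m\,S1(u_1),\qquad w\leadsto m^{-\alpha}\rho(u_1),\qquad
T_tw\leadsto m^{1-\alpha}S\rho(u_1),\qquad s\leadsto m^{-1/2}\sigma(u_1).
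\]
Let $q(y)=(f(x)-f(y))/h$. Then $|q(y)|\le C|y-x|/h$, by \eqref{eq:chart} near
$x$ and by the boundedness of $f$ elsewhere. Also
$q\leadsto-u\cdot\nabla(f\circ\psi)(0)$, and
$\partial_1(f\circ\psi)(0)=\dn f(x)$. Now use \eqref{eq:L}, and apply
\eqref{eq:rule} at $u=0$ to $wq$, $w$, $sq$ and $s$. The terms linear in
$v_2,\dots,v_d$ are odd and integrate to zero, so
\begin{align*}
h^{-1}L^u_{\alpha,t}f(x)&=w(x)\,T_t(wq)(x)
&&\longrightarrow\ -m^{-2\alpha}p(x)\,C_4[\rho]\,\dn f(x),\\
h^{-1}L^r_{\alpha,t}f(x)&=T_t(wq)(x)/T_tw(x)
&&\longrightarrow\ -\big(C_4[\rho]/C_3[\rho]\big)\,\dn f(x),\\
h^{-1}\big(L^s_{\alpha,t}f(x)-\kappa_tf(x)\big)&=s(x)\,T_t(sq)(x)
&&\longrightarrow\ -\big(\sigma(0)C_4[\sigma]/C_3\big)\,\dn f(x),\\
\kappa_t&=1-s(x)\,T_ts(x)
&&\longrightarrow\ 1-\sigma(0)C_3[\sigma]/C_3 .
\end{align*}
These are the values in the theorem. Let $\beta(t)\to0$ be the largest
absolute error in the first three limits.

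\medskip\noindent\emph{Step 4: Concentration.}
Let $t\le\delta\le1$, and let $g$ be one of the four deterministic functions
$1,w,wf,sf$. By \eqref{eq:bounds}, for each $y\in\Om$ the i.i.d.\ variables
$Y_j=K_t(y,X_j)g(X_j)$ satisfy $|Y_j|\le Ct^{-d/2}$ and
$\E Y_j^2\le Ct^{-d/2}T_t1(y)\le Ct^{-d/2}$. Lemma~\ref{lem:bernstein} gives
\[
P\big(|T_{t,n}g(y)-T_tg(y)|>\delta\big)\le2\exp(-cnt^{d/2}\delta^2).
\]
Being bounded in $\R^N$, $\Om$ has a $t^{d+1}$-net of at most $Ct^{-N(d+1)}$
points. The kernel is $t^{-(d+1)/2}$-Lipschitz in $y$, so moving $y$ to the
nearest net point changes $T_{t,n}g$ and $T_tg$ by at most
$Ct^{(d+1)/2}\le C\delta$. Therefore, outside an event of probability at most
$Ct^{-N(d+1)}\exp(-cnt^{d/2}\delta^2)$,
\begin{equation}\label{eq:good}
\|T_{t,n}g-T_tg\|_\infty\le C\delta\qquad\text{for }g=1,\ w,\ wf,\ sf.
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
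Assume \eqref{eq:good}. For each of these $g$ and any function $\hat g$,
random or not,
\begin{equation}\label{eq:stable}
\|T_{t,n}\hat g-T_tg\|_\infty
\le\|T_{t,n}1\|_\infty\|\hat g-g\|_\infty+C\delta
\le C\big(\|\hat g-g\|_\infty+\delta\big).
\end{equation}
Let $\hat w,\hat s$ be the functions \eqref{eq:ws} for $T=T_{t,n}$. Powers are
Lipschitz on compact subintervals of $(0,\infty)$. So if $\delta$ is at most a
small constant $c_*\le1$, then \eqref{eq:bounds} and \eqref{eq:stable} show,
from left to right, that each of
\[
T_{t,n}1,\qquad\hat w,\qquad T_{t,n}\hat w,\qquad T_{t,n}(\hat wf),\qquad
\hat s,\qquad T_{t,n}(\hat sf)
\]
is uniformly within $C\delta$ of its deterministic counterpart. By
\eqref{eq:L}, all three Laplacians then satisfy
$|L^\bullet_{\alpha,t,n}f(x)-L^\bullet_{\alpha,t}f(x)|\le C_*\delta$, for a
constant $C_*$ that we may take larger than $1/c_*$.

Set $\epsilon_0(t)=2\beta(t)+2C_*h$ and $\delta=\epsilon h/(2C_*)$. For
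$\epsilon_0(t)\le\epsilon\le1/h$ we have $t\le\delta\le c_*$. Under
\eqref{eq:good}, the three deviations in the theorem are at most
$\beta(t)+\epsilon/2<\epsilon$. Thus each of the three probabilities is at
most
\begin{equation}\label{eq:better}
Ct^{-N(d+1)}\exp\big(-cnt^{d/2+1}\epsilon^2\big).
\end{equation}
Let $\lambda=nt^{d+1}\epsilon^2$. If $\lambda\le\log2$, there is nothing to
prove. Otherwise \eqref{eq:better} equals
\[
e^{-\lambda}\cdot Ct^{-N(d+1)}e^{-\lambda(ct^{-d/2}-1)}
\le e^{-\lambda}\cdot Ct^{-N(d+1)}\,2^{\,1-ct^{-d/2}}\le e^{-\lambda}
\]
for all $t$ below a threshold that does not depend on $n$ or $\epsilon$.
\end{proof}

The bound \eqref{eq:better} has a better exponent than \eqref{eq:ZB}, for
every $\alpha$. For fixed $\epsilon$ it tends to zero as soon as $t\to0$ and
$nt^{d/2+1}/\log(1/t)\to\infty$. Zhou and Belkin anticipated such an
improvement in the remarks after their proof.

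\section{Examples}\label{sec:examples}

Suppose that \eqref{eq:ZB} and the corresponding bound of
Theorem~\ref{thm:main} both hold for some $\epsilon$ and $t$. Letting
$n\to\infty$ shows that their centers are within $2\epsilon$ of each other. So
\eqref{eq:ZB} is false whenever the two centers stay apart as $t\to0$.

\medskip\noindent\textbf{Example 1.}
Let $\alpha\ne0$ and $\dn f(x)\ne0$. The function $\rho$ is strictly monotone
with $\rho(0)=1$, so $C_4[\rho]\ne C_4$. If $Z$ has density
$\frac2{\sqrt\pi}e^{-z^2}$ on $[0,\infty)$, strict monotonicity also gives
\[
\frac{C_4[\rho]}{C_3[\rho]}-\frac{C_4}{C_3}
=\frac{\operatorname{Cov}(Z,\rho(Z))}{\E\rho(Z)}\ne0 .
\]
Hence neither $\ell^u$ nor $\ell^r$ is the limit. For instance, at $\alpha=-1$
we have $C_4[\rho]=(1+1/\sqrt2)\,C_4$ and $C_3[\rho]=\frac32C_3$.

\medskip\noindent\textbf{Example 2.}
Let $\alpha=0$, so that $\sigma=(1+\erf)^{-1/2}$. The substitution
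$\xi=1+\erf z$ gives
\[
\kappa=1-\int_1^2\xi^{-1/2}\,d\xi=3-2\sqrt2\ne0 .
\]
If $f(x)\ne0$, the center in \eqref{eq:s} therefore diverges like
$1/\sqrt t$, whereas $\ell^s$ is finite. This happens already for $f=1$ and
the uniform density on $[0,1]$, where $\ell^s=0$.

Both discrepancies have the same cause. Step 2 of the proof in \cite{ZB11}
expands the degree function as if its derivatives were bounded uniformly in
$t$. But $T_t1\leadsto m(1+\erf u_1)$, so the degree changes by a constant
factor within the range of the kernel.

\medskip\noindent\textbf{Example 3.}
For fixed $t$, the range of $\epsilon$ must in general be restricted at both
ends. Take the uniform density on $[0,1]$ and $x=0$. For $\alpha=0$ and
$f(y)=y^2$ we have $\ell^u=0$. By the law of large numbers,
$t^{-1/2}L^u_{0,t,n}f(0)$ converges as $n\to\infty$ to
\[
-\sqrt t\int_0^{1/\sqrt t}v^2e^{-v^2}\,dv\ \sim\ -\tfrac14\sqrt{\pi t}.
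\]
So \eqref{eq:ZB} fails for $\epsilon=\sqrt t/4$, small $t$ and large $n$. For
$\alpha=2$, $f(y)=y$ and $n=1$, we have
$|t^{-1/2}L^u_{2,t,1}f(0)|=tX_1e^{X_1^2/t}$. This exceeds
$\frac t2e^{1/(4t)}$ with probability $\frac12$, so \eqref{eq:ZB} fails for
$\epsilon=t^{-2}$ and small $t$, whatever constant is used as the center.

\section{Discussions and Implications}\label{sec:discussion}

\subsection{Size of the Bias}

Theorem~\ref{thm:main}, like the theorem of \cite{ZB11}, gives no rate for the
bias. Under the smoothness assumed in \cite{ZB11}, a rate follows by
differentiating \eqref{eq:rescale} in $h$.

\begin{proposition}\label{prop:rate}
If $\Om$ and $p$ are smooth and $f\in C^3(\Om)$, then Theorem~\ref{thm:main}
holds with $\epsilon_0(t)=C\sqrt t$. Moreover
$\kappa_t=\kappa+\kappa'\sqrt t+O(t)$ for a number $\kappa'$ independent of
$t$ and $f$, and $\kappa_t/\sqrt t$ may be replaced by
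$\kappa/\sqrt t+\kappa'$ in \eqref{eq:s}.
\end{proposition}

\begin{proof}
Shrink $U$ so that $\psi$, $J$, $p\circ\psi$ and $f\circ\psi$ have bounded
derivatives up to order three. Let $R$ denote any polynomial in $|u|$, or in
$|u|$ and $|v|$, that does not depend on $h$. For $hu,hv\in U$,
\[
\frac{\psi(hu)-\psi(hv)}h
=\int_0^1D\psi\big(hv+\theta h(u-v)\big)(u-v)\,d\theta .
\]
Thus $k_h(u,v)$ is smooth in $h$ down to $h=0$. By \eqref{eq:chart}, its first
two derivatives in $h$ are $O(Re^{-|u-v|^2/4})$, and so
\begin{equation}\label{eq:taylor}
k_h=k_0+hk_0'+O\big(h^2Re^{-|u-v|^2/4}\big).
\end{equation}

Call $g$ \emph{expandable} if $g(\psi(hu))=G_0(u)+hG_1(u)+O(h^2R)$ for
$hu\in U$, where $G_0,G_1=O(R)$ do not depend on $h$. The functions $1$ and
$q$ are expandable. So are products of expandable functions, and powers of
those with values in $[c,C]$. If $g$ is expandable and obeys the growth bound
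of Step 2, then \eqref{eq:rescale} and \eqref{eq:taylor} show that $T_tg$ is
expandable, with coefficients
\[
\int_{\R^d_+}k_0G_0\,dv\qquad\text{and}\qquad
\int_{\R^d_+}(k_0G_1+k_0'G_0)\,dv .
\]
The regions $|hv|\ge r$ and $|hu|\ge r/2$, which \eqref{eq:rescale} omits, are
absorbed in the error term. Indeed $1=O(h^2R)$ on both, and on the second
$|T_tg|\le C/h\le C|u|$.

It follows that $w\,T_t(wq)$, $T_t(wq)/T_tw$, $s\,T_t(sq)$ and $s\,T_ts$ are
expandable. Evaluating at $u=0$ gives $\beta(t)=O(h)$ and the expansion of
$\kappa_t$. The replacement in \eqref{eq:s} adds only $O(h)$ to $\beta(t)$.
\end{proof}

By Example 3, the order $\sqrt t$ of $\epsilon_0(t)$ cannot be improved.

\subsection{Neumann Boundary Condition}

The constants $C_3[\rho]$ and $C_4[\rho]$ are positive for every $\alpha$.
Hence the limits in \eqref{eq:u} and \eqref{eq:r} vanish exactly when
$\dn f(x)=0$, and the correction leaves intact the connection with the Neumann
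condition drawn in \cite{ZB11}. The symmetric Laplacian behaves differently.
When $\kappa\ne0$, as for $\alpha=0$, its leading term at the boundary is
multiplication by $\kappa$. This constant depends only on $\alpha$, and not on
the density, the dimension or the shape of the manifold.

\begin{thebibliography}{99}

\bibitem{BN03}
M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and
data representation. \emph{Neural Computation} 15 (2003), 1373--1396.

\bibitem{BQWZ12}
M.~Belkin, Q.~Que, Y.~Wang and X.~Zhou. Toward understanding complex spaces:
graph Laplacians on manifolds with singularities and boundaries.
\emph{COLT} 2012. arXiv:1211.6727.

\bibitem{BS17}
T.~Berry and T.~Sauer. Density estimation on manifolds with boundary.
\emph{Computational Statistics \& Data Analysis} 107 (2017), 1--17.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}.
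Oxford University Press, 2013.

\bibitem{CL06}
R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Applied and Computational
Harmonic Analysis} 21 (2006), 5--30.

\bibitem{HAL07}
M.~Hein, J.-Y. Audibert and U.~von Luxburg. Graph Laplacians and their
convergence on random neighborhood graphs. \emph{Journal of Machine Learning
Research} 8 (2007), 1325--1368.

\bibitem{vL07}
U.~von Luxburg. A tutorial on spectral clustering. \emph{Statistics and
Computing} 17 (2007), 395--416.

\bibitem{PT25}
S.~Pal and D.~Tewodrose. Manifolds with kinks and the asymptotic behavior of
the graph Laplacian operator with Gaussian kernel. arXiv:2507.07751, 2025.

\bibitem{Pa62}
E.~Parzen. On estimation of a probability density function and mode.
\emph{Annals of Mathematical Statistics} 33 (1962), 1065--1076.

\bibitem{VBA19}
R.~Vaughn, T.~Berry and H.~Antil. Diffusion maps for embedded manifolds with
boundary with applications to PDEs. arXiv:1912.01391, 2019.

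\bibitem{WR20}
C.~L. Wormell and S.~Reich. Spectral convergence of diffusion maps: improved
error bounds and an alternative normalisation. arXiv:2006.02037, 2020.

\bibitem{ZB11}
X.~Zhou and M.~Belkin. Behavior of graph Laplacians on manifolds with
boundary. arXiv:1105.3931, 2011.

\end{thebibliography}

\end{document}
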